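\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE\bf A Complete LMI Hierarchy for Hybrid Stabilization of ADT Switched Linear Systems with Saturating Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies output-feedback control of continuous-time switched linear systems with saturating actuators. The active mode is measured, and switching obeys a given average dwell time (ADT) and chatter bound. The sufficient linear matrix inequalities (LMIs) of Wu and Yuan are corrected and extended to a hierarchy of finite LMI systems. Each solution gives a full-order hybrid controller with a regional, unweighted ${\cal L}_2$-gain bound. Some level of the hierarchy is feasible if and only if some causal output feedback, possibly nonlinear, stabilizes the plant locally and uniformly over the switching signals. For such plants, three further results hold. With the controller initialized at the plant state, the certified regions together cover exactly the causal null controllable region. As the disturbance energy tends to zero, the certified gain approaches the optimum over history-dependent linear controllers of any order with resets and deadzone loops. Finally, arbitrarily large initial states and disturbance energies can be certified if and only if no admissible periodic switching makes the open loop exponentially unstable. No a priori bound on the required level is given.
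\end{abstract}

\section{Introduction}

Switched linear systems are a basic model for plants that change their operating mode. When the changes are imposed from outside, their frequency is commonly limited by an average dwell time (ADT) \cite{HM}. The usual analysis assigns one Lyapunov function to each mode and balances its decay against its growth at switches. It yields exponential stability and an exponentially weighted ${\cal L}_2$ gain \cite{Zhai}. For output feedback, Yuan and Wu \cite{YW} showed that resetting the controller state makes this design convex.

Less conservative tools are available in the absence of saturation. Clock-dependent quadratic functions give sufficient synthesis conditions under a minimum dwell time \cite{AS,Briat}. Exact analysis conditions are given in \cite{Chesi} for dwell time, and converse Lyapunov theorems for ADT in \cite{DT}. In discrete time, Lee and Dullerud \cite{LD1,LD2} obtained exact LMI hierarchies for linear output feedback depending on a finite switching path. Alves Lima, Della Rossa and Girard \cite{ADG} characterized nonlinear state-feedback stabilizability by a related hierarchy, and \cite{NBBJ} develops graph-based cost bounds. These discrete-time LMI results treat neither input bounds nor switches at arbitrary real instants.

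For a single plant with saturation, regional sector conditions \cite{GT,HTZ} lead to convex output-feedback synthesis with a deadzone loop \cite{Dai}. The limits of bounded control are also classical: a stabilizable and detectable plant is semi-globally stabilizable exactly when it has no exponentially unstable mode \cite{LS,SSY}. For constrained switched plants with a minimum dwell time, exact conditions in terms of invariant sets appear in \cite{DBD}.

The closest work is that of Wu and Yuan \cite{WY}, who combine resets with a deadzone loop. Their Theorem~1 gives sufficient LMIs for regional stability and a weighted ${\cal L}_2$ gain under ADT switching. Infeasibility of those LMIs does not show that the specifications are unattainable, and they may certify only a bounded region for a semi-globally stabilizable plant (Example~\ref{ex2}). Their disturbance guarantee also needs a correction, because a switch can carry the state out of the set on which the sector condition holds (Example~\ref{ex1}).

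The aim of this paper is a synthesis condition for the same problem that is also necessary. We assume that the mode is measured and that both ADT constants are known. The controller keeps the structure and order used in \cite{WY}, but is scheduled on a clock and on a finite record of recent modes.

There are three contributions. First, Theorem~\ref{thm1} gives a hierarchy of finite LMI systems that guarantee regional stability and an unweighted ${\cal L}_2$ gain. Its constant solutions recover the corrected form of \cite[Theorem~1]{WY}. Second, Theorem~\ref{thm2} shows that some level is feasible exactly when the plant is locally stabilizable, uniformly in the switching, by any causal output feedback. In that case the hierarchy reaches every point of the causal null controllable region, provided the controller starts at the plant state. It also approaches the best small-signal gain of scheduled linear controllers of any order with deadzone loops. Third, Theorem~\ref{thm3} shows that, for such plants, the hierarchy gives semi-global designs exactly when all admissible periodic signals have open-loop Floquet multipliers in the closed unit disk. To our knowledge, Theorems~\ref{thm2} and~\ref{thm3} are the first converse results for LMI synthesis under both ADT switching and saturation.

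We write $\He\{M\}=M+M^T$ and ${\bf I}[1,k]=\{1,\dots,k\}$, and $\star$ marks a block determined by symmetry. The $m$th unit vector is $\ell_m$. The Euclidean, induced and ${\cal L}_2$ norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$. The letters $c,c'$ denote positive constants that may change from line to line and never depend on time or on the switching signal.

Section~\ref{sec2} collects preliminary facts. Section~\ref{sec3} presents the synthesis condition and its converses. Section~\ref{sec4} compares the result with \cite{WY} on two examples, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

Fix $N_0\ge1$ and $\tau_a>0$. Let $\Sigma$ be the set of right-continuous, piecewise constant signals $\sigma:[0,\infty)\to{\bf I}[1,N_p]$ with at most $N_0+(T-t)/\tau_a$ switches in every interval $(t,T)$. Equivalently,
\begin{equation}\label{adt}
\text{any $q$ consecutive switching times span at least $(q-N_0)\tau_a$.}
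\end{equation}
A signal stays in $\Sigma$ if it is shifted to the left, if it is held constant after some time, or if its intervals of constancy are lengthened.

A family of matrices $G_\sigma(t)$ is called \emph{scheduled} if it is measurable in $t$, is determined by $t$ and $\sigma|_{[0,t]}$, and is bounded uniformly in $t$ and $\sigma\in\Sigma$. A scheduled linear system, possibly with jumps at switches, is \emph{uniformly exponentially stable} (UES) if its transition matrix from time $r$ to time $t\ge r$ has norm at most $ce^{-c'(t-r)}$.

Cascades of UES systems are UES. The ${\cal L}_2$ and supremum norms of the state of a UES system are uniformly bounded in terms of the initial state, the ${\cal L}_2$ norm of the input, and the $\ell_2$ norm of any inputs added at switches. This follows from variation of constants, since the number of switches per unit time is bounded.

Given limits $\bar u_m>0$, let $\sat$ be the componentwise saturation and let $\dz(u)=u-\sat(u)$. We use two standard lemmas.

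\begin{lemma}[\cite{GT,HTZ}]\label{sector}
If $U>0$ is diagonal and $|v_m|\le\bar u_m$ for all $m$, then $\dz(u)^TU^{-1}(u-v-\dz(u))\ge0$ for all $u$.
\end{lemma}

\begin{lemma}[\cite{GA}]\label{proj}
Let $Q$ be symmetric. There is an $X$ with $Q+\He\{G_1^TXG_2\}<0$ if and only if $Q$ is negative definite on $\ker G_1$ and on $\ker G_2$.
\end{lemma}

Let $\Phi_\sigma(t,r)$ be the transition matrix of $\dot x=A_\sigma x$. The semi-global result involves the following property.
\begin{description}
\item[(P)] For every $T>0$ and every $T$-periodic $\sigma\in\Sigma$, the spectral radius of $\Phi_\sigma(T,0)$ is at most one.
\end{description}
The next lemma adapts a classical argument on irreducible semigroups \cite{BW,RR} to ADT signals. Passing to signals that can be concatenated is a device also used in \cite{CMS}.

\begin{lemma}\label{tri}
If (P) holds, there is a basis in which all $A_i$ are block upper triangular and the diagonal blocks of $\Phi_\sigma(t,r)$ are bounded uniformly in $\sigma\in\Sigma$ and $t\ge r\ge0$.
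\end{lemma}

\begin{proof}
Choose a basis adapted to a maximal chain of common invariant subspaces of the $A_i$. Then each family of diagonal blocks has no nontrivial common invariant subspace.

Put $T_*=N_0\tau_a$. A \emph{piece} is the restriction of a signal in $\Sigma$ to an interval $[0,T)$, $T\ge T_*$, that is constant during its first and its last $T_*$ time units. In a concatenation of pieces, the switches form groups: the interior switches of one piece, or a single switch at a junction. Each group satisfies \eqref{adt}, and distinct groups are at least $T_*$ apart. Hence $q$ consecutive switches that meet $g$ groups span at least $(q-gN_0)\tau_a+(g-1)T_*=(q-N_0)\tau_a$, so concatenations satisfy \eqref{adt}.

The transition matrices of pieces therefore form a semigroup. By (P), all its elements have spectral radius at most one. Every $\Phi_\sigma(t,r)$ with $t>r$ equals $e^{-A_jT_*}Ge^{-A_iT_*}$ for some $G$ in this semigroup and some $i,j$. It thus suffices to bound the semigroup ${\cal S}$ formed by one diagonal block.

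Since ${\cal S}$ contains that block of $e^{A_it}$ for all $i$ and all $t\ge T_*$, it has no nontrivial invariant subspace. Let $\mathbb A$ be its linear span, which is an algebra. Suppose $M\in\mathbb A$ satisfies $\tr(MG)=0$ for all $G\in\mathbb A$, and $Mx\ne0$ for some $x$. Then $\mathbb AMx$ is a nonzero invariant subspace, so $GMx=x$ for some $G\in\mathbb A$. But all positive powers of $GM$ have zero trace, so $GM$ is nilpotent, a contradiction.

Consequently, if $G_1,\dots,G_q\in{\cal S}$ span $\mathbb A$, the linear map $M\mapsto(\tr MG_l)_l$ is injective on $\mathbb A$. It is bounded on ${\cal S}$, because $MG_l\in{\cal S}$ has spectral radius at most one. Hence ${\cal S}$ is bounded.
\end{proof}

\section{Hybrid Control Synthesis}\label{sec3}

\subsection{Problem Statement}

The plant is that of \cite{WY}:
\begin{equation}\label{plant}
\begin{bmatrix}\dot x\\ z\\ y\end{bmatrix}
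=\begin{bmatrix}A_\sigma&B_{1,\sigma}&B_{2,\sigma}\\ C_{1,\sigma}&D_{11,\sigma}&D_{12,\sigma}\\ C_{2,\sigma}&D_{21,\sigma}&0\end{bmatrix}
\begin{bmatrix}x\\ w\\ \sat(u)\end{bmatrix},\qquad\sigma\in\Sigma .
\end{equation}
Here $x\in\mathbb R^n$ is the state, $u\in\mathbb R^{n_u}$ the control, $w$ the disturbance, $z$ the controlled output and $y$ the measurement. The mode index is omitted where it is clear. We write ${\cal W}_s=\{w:\|w\|_2\le s\}$.

A \emph{scheduled controller} has any finite order, scheduled coefficients, and the form
\begin{equation}\label{ctrl}
\begin{bmatrix}\dot x_k\\ u\end{bmatrix}
=\begin{bmatrix}A_k&B_{k1}&B_{k2}\\ C_k&D_{k1}&D_{k2}\end{bmatrix}
\begin{bmatrix}x_k\\ y\\ \dz(u)\end{bmatrix},\qquad
x_k^+=\Delta x_k^-\ \text{ at switches}.
\end{equation}
With $\xi=(x,x_k)$, $p=\dz(u)$ and $J=\diag(I,\Delta)$, the closed loop is
\[
\begin{bmatrix}\dot\xi\\ u\\ z\end{bmatrix}
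=\begin{bmatrix}{\cal A}&{\cal B}_0&{\cal B}_2\\ {\cal C}_0&D_{k2}&{\cal D}_0\\ {\cal C}_2&D_{12}(D_{k2}-I)&{\cal D}_2\end{bmatrix}
\begin{bmatrix}\xi\\ p\\ w\end{bmatrix},\qquad \xi^+=J\xi^-,
\]
where
\begin{gather*}
{\cal A}=\begin{bmatrix}A+B_2D_{k1}C_2&B_2C_k\\ B_{k1}C_2&A_k\end{bmatrix},\quad
{\cal B}_0=\begin{bmatrix}B_2(D_{k2}-I)\\ B_{k2}\end{bmatrix},\quad
{\cal B}_2=\begin{bmatrix}B_1+B_2{\cal D}_0\\ B_{k1}D_{21}\end{bmatrix},\\
{\cal C}_0=[\,D_{k1}C_2\ \ C_k\,],\quad {\cal D}_0=D_{k1}D_{21},\quad
{\cal C}_2=[\,C_1\ \ 0\,]+D_{12}{\cal C}_0,\quad {\cal D}_2=D_{11}+D_{12}{\cal D}_0 .
\end{gather*}
Setting $p=0$ gives the \emph{linear loop}. Let $\mathfrak K$ be the class of scheduled controllers whose linear loop is UES and for which $u\mapsto u-D_{k2}\dz(u)$ has a uniformly Lipschitz inverse on $\mathbb R^{n_u}$.

The synthesis condition will be measured against three notions that do not refer to Lyapunov functions.
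\begin{itemize}
\item The plant is \emph{locally stabilizable} if there are a law $u(t)={\cal K}(t,\sigma|_{[0,t]},y|_{[0,t]})$ and a ball about the origin with the following property. For $w=0$ and $x(0)$ in the ball, the closed-loop solution exists and is unique on every interval $[0,T)$, and $x(t)\to0$ uniformly in $x(0)$ and $\sigma\in\Sigma$. The law may be nonlinear and infinite dimensional.
\item The \emph{causal null controllable region} ${\cal N}$ is the set of initial states for which some scheduled input with $|u_m|\le\bar u_m$ gives $x(t)\to0$ uniformly in $\sigma\in\Sigma$, when $w=0$.
\item The \emph{optimal small-signal gain} $\gamma_*$ is the infimum of those $\gamma$ for which some controller in $\mathfrak K$ and some $s>0$ give $\|z\|_2\le\gamma\|w\|_2$ in the saturated loop, for $\xi(0)=0$, all $w\in{\cal W}_s$ and all $\sigma\in\Sigma$.
\end{itemize}

\subsection{Hybrid Control Synthesis Condition}

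For $P>0$, a diagonal $U>0$, a matrix $H$, and scalars $\lambda\ge0$, $g>0$, define
\[
\Psi(\lambda,g)=\begin{bmatrix}
\dot P+\He\{P{\cal A}\}+\lambda P&\star&\star&\star\\
{\cal B}_0^TP+U^{-1}({\cal C}_0-H)&\He\{U^{-1}(D_{k2}-I)\}&\star&\star\\
{\cal B}_2^TP&{\cal D}_0^TU^{-1}&-I&\star\\
{\cal C}_2&D_{12}(D_{k2}-I)&{\cal D}_2&-gI
\end{bmatrix}.
\]
We linearize this matrix as in \cite{SGC,Dai,YW,WY}, with the derivative term of \cite{AA}. Let $E=[\,I_n\ \ 0\,]^T$, and write
\[
P^{-1}E=\begin{bmatrix}R\\ M^T\end{bmatrix},\qquad
PE=\begin{bmatrix}S\\ N^T\end{bmatrix},\qquad
Z=[\,P^{-1}E\ \ E\,].
\]
The new variables are
\begin{equation}\label{change}
\begin{aligned}
\begin{bmatrix}\hat A&\hat B_1&\hat B_2\\ \hat C&\hat D_1&\hat D_2\end{bmatrix}
&=\begin{bmatrix}SAR+\dot SR+\dot NM^T&0&-SB_2U\\ 0&0&0\end{bmatrix}\\
&\quad+\begin{bmatrix}N&SB_2\\ 0&I\end{bmatrix}
\begin{bmatrix}A_k&B_{k1}&B_{k2}\\ C_k&D_{k1}&D_{k2}\end{bmatrix}
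\begin{bmatrix}M^T&0&0\\ C_2R&I&0\\ 0&0&U\end{bmatrix},\\
\hat H&=HZ,\qquad \hat\Delta=S^+R^-+N^+\Delta(M^-)^T .
\end{aligned}
\end{equation}
For a tuple $\Xi=(R,S,U,\hat A,\hat B_1,\hat B_2,\hat C,\hat D_1,\hat D_2,\hat H)$, put
\begin{gather*}
{\bf X}=\begin{bmatrix}R&I\\ I&S\end{bmatrix},\quad
{\bf A}=\begin{bmatrix}AR+B_2\hat C&A+B_2\hat D_1C_2\\ \hat A&SA+\hat B_1C_2\end{bmatrix},\quad
{\bf B}_0=\begin{bmatrix}B_2(\hat D_2-U)\\ \hat B_2\end{bmatrix},\\
{\bf B}_2=\begin{bmatrix}B_1+B_2\hat D_1D_{21}\\ SB_1+\hat B_1D_{21}\end{bmatrix},\quad
{\bf C}_0=[\,\hat C\ \ \hat D_1C_2\,],\quad
{\bf C}_2=[\,C_1R\ \ C_1\,]+D_{12}{\bf C}_0 .
\end{gather*}
With the plant matrices of mode $i$, define
\begin{gather*}
{\bf F}_i(\Xi,R',S';\lambda,g)=\begin{bmatrix}
\He\{{\bf A}\}+\diag(-R',S')+\lambda{\bf X}&\star&\star&\star\\
{\bf B}_0^T+{\bf C}_0-\hat H&\He\{\hat D_2-U\}&\star&\star\\
{\bf B}_2^T&D_{21}^T\hat D_1^T&-I&\star\\
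{\bf C}_2&D_{12}(\hat D_2-U)&D_{11}+D_{12}\hat D_1D_{21}&-gI
\end{bmatrix},\\
{\bf G}_m(\Xi;\rho)=\begin{bmatrix}\bar u_m^2/\rho&\star\\ \hat H^T\ell_m&{\bf X}\end{bmatrix},\qquad
{\bf J}(\Xi^-,\Xi^+,\hat\Delta;\mu)=\begin{bmatrix}\mu{\bf X}^-&\star\\[2pt]
\begin{bmatrix}R^-&I\\ \hat\Delta&S^+\end{bmatrix}&{\bf X}^+\end{bmatrix}.
\end{gather*}
These matrices are affine in the arguments before the semicolon.

For a controller of any order, $Z^TPZ={\bf X}$. The matrix $Z^T\dot PZ$ has diagonal blocks $-\dot R$ and $\dot S$, and lower left block $\dot SR+\dot NM^T$. Multiplying out then shows that
\begin{equation}\label{cong}
\Psi(\lambda,g),\qquad
\begin{bmatrix}\bar u_m^2/\rho&\star\\ H^T\ell_m&P\end{bmatrix},\qquad
\begin{bmatrix}\mu P^-&\star\\ P^+J&P^+\end{bmatrix}
\end{equation}
become ${\bf F}_\sigma(\Xi,\dot R,\dot S;\lambda,g)$, ${\bf G}_m$ and ${\bf J}$ under congruence by $\diag(Z,U,I,I)$, $\diag(1,Z)$ and $\diag(Z^-,Z^+)$, respectively.

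A \emph{level} of the hierarchy is a triple $(h,L,\mu)$ with $h>0$, an integer $L\ge2$, and $\mu>1$. It determines
\[
\lambda_0=\ln(\mu)/\tau_a,\qquad \kappa=\mu^{N_0}.
\]
For a word $a=a_1\cdots a_q$ of modes, let $\sigma_a$ equal $a_l$ on $[(l-1)h,lh)$ and equal the last letter $i(a)=a_q$ afterwards. The word is \emph{admissible} if $\sigma_a\in\Sigma$. Let $a[l]$ be its suffix of length $\min(l,q)$. Suffixes of admissible words are admissible.

The \emph{nodes} are the admissible words of length at most $L$. If $a$ is a node and $aj$ is admissible, there is an \emph{edge} from $a$ to $b=(aj)[L]$. It is a \emph{clock edge} if $j=i(a)$ and a \emph{switching edge} otherwise.

The supervisor stores a node $a$ and a clock $\theta\in[0,1]$ with $\dot\theta=1/h$. It starts from $a=\sigma(0)$ and $\theta=0$. An event occurs when $\sigma$ switches or $\theta$ reaches one, and a coincidence counts as one event. At an event, the supervisor appends the current mode to $a$, keeps at most the last $L$ letters, and sets $\theta=0$. The untruncated record describes the past of $\sigma$ with each dwell time rounded \emph{up} to a multiple of $h$. It is therefore admissible, and every event follows an edge.

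\begin{theorem}\label{thm1}
Fix $\gamma,s>0$ and a level. Suppose there are tuples $\Xi_a^0,\Xi_a^1$ for each node, with $R,S$ symmetric and $U>0$ diagonal, and matrices $\hat\Delta_{ab}^0,\hat\Delta_{ab}^1$ for each switching edge, such that for $\theta\in\{0,1\}$
\begin{align}
{\bf F}_{i(a)}\Big(\Xi_a^\theta,\frac{R_a^1-R_a^0}{h},\frac{S_a^1-S_a^0}{h};\lambda_0,\frac{\gamma^2}{\kappa}\Big)&<0&&\text{for all nodes }a,\label{L1}\\
{\bf G}_m(\Xi_a^\theta;\kappa s^2)&>0&&\text{for all nodes $a$ and all }m,\label{L2}\\
(R_b^0,S_b^0)-(R_a^1,S_a^1)&=0&&\text{for clock edges }a\to b,\label{L3}\\
{\bf J}(\Xi_a^\theta,\Xi_b^0,\hat\Delta_{ab}^\theta;\mu)&\ge0&&\text{for switching edges }a\to b.\label{L4}
\end{align}
For each one-letter node $i$, put
\[
V_i(\xi)=x^T(R_i^0)^{-1}x+(x-x_k)^T\big(S_i^0-(R_i^0)^{-1}\big)(x-x_k).
\]
Then there is a controller of order $n$ in $\mathfrak K$ with the following property. Whenever $\sigma\in\Sigma$ and $V_{\sigma(0)}(\xi(0))+\|w\|_2^2\le s^2$, the state is bounded and
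\[
\|z\|_2^2\le\gamma^2\big(V_{\sigma(0)}(\xi(0))+\|w\|_2^2\big).
\]
If also $w=0$, then $|\xi(t)|\le ce^{-c't}|\xi(0)|$. The controller is obtained in three steps.
\begin{itemize}
\item In supervisor state $(a,\theta)$, take $\Xi=(1-\theta)\Xi_a^0+\theta\Xi_a^1$, $M=R$ and $N=R^{-1}-S$.
\item Solve \eqref{change} for the matrices of \eqref{ctrl}.
\item At a switch along $a\to b$, obtain $\Delta$ from \eqref{change} with $\hat\Delta=(1-\theta)\hat\Delta_{ab}^0+\theta\hat\Delta_{ab}^1$, where $\theta$ is read just before the switch.
\end{itemize}
\end{theorem}

\begin{proof}
By convexity, \eqref{L1}, \eqref{L2} and \eqref{L4} hold for the interpolated variables at every $\theta\in[0,1]$. Since ${\bf X}>0$, we have $R>0$ and $N<0$, so \eqref{change} can be solved. By compactness the resulting matrices are bounded and the strict inequalities hold uniformly. Take
\[
P=\begin{bmatrix}S&N\\ N&-N\end{bmatrix},\qquad
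V=\xi^TP\xi=x^TR^{-1}x-(x-x_k)^TN(x-x_k).
\]
Then $P^{-1}E=[\,R\ \ R\,]^T$ and $Z$ is invertible, so the inequalities transfer to the matrices \eqref{cong}. Thus $V^+\le\mu V^-$ at switches. By \eqref{L3}, $V$ is continuous at all other events.

We first check well-posedness. Let $\Omega$ be diagonal with entries in $[0,1]$, and suppose $v=D_{k2}\Omega v$. Then $q=\Omega v$ satisfies $0\le q^TU^{-1}(v-q)=q^TU^{-1}(D_{k2}-I)q$. The second diagonal block of $\Psi$ is negative definite, so $q=0$ and $v=0$. Hence $I-D_{k2}\Omega$ is invertible, uniformly by compactness. Every increment of $\dz$ has the form $\Omega(u-u')$, so $f(u)=u-D_{k2}\dz(u)$ satisfies $|f(u)-f(u')|\ge c|u-u'|$. Its range is closed, and is open by invariance of domain. Thus $f$ has a uniformly Lipschitz inverse, and closed-loop solutions are unique and global.

Next introduce the usual ADT counter \cite{GST}. Let $\nu(0)=0$, let $\nu$ increase by one at each switch, and let it decrease at rate $1/\tau_a$ while it is positive. Applying \eqref{adt} to the switches since $\nu$ last vanished gives $0\le\nu\le N_0$. The function $W=\mu^{-\nu}V$ therefore satisfies $V/\kappa\le W\le V$ and does not increase at switches. Between switches, $\dot W\le\mu^{-\nu}(\dot V+\lambda_0V)$.

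Since \eqref{L2} is strict, there is $s_1>s$ such that $|\ell_m^TH\xi|\le\bar u_m$ whenever $V\le\kappa s_1^2$, and hence whenever $W\le s_1^2$. On that set, $\Psi(\lambda_0,\gamma^2/\kappa)\le-cI$ and Lemma~\ref{sector} give
\[
\dot V+\lambda_0V\le-c'V+|w|^2-\kappa\gamma^{-2}|z|^2 .
\]
As $1/\kappa\le\mu^{-\nu}\le1$, it follows that
\begin{equation}\label{diss}
\dot W\le-c'W+|w|^2-\gamma^{-2}|z|^2 .
\end{equation}
Until $W$ first reaches $s_1^2$, this gives $W\le W(0)+\|w\|_2^2\le s^2$. So $W$ never reaches $s_1^2$, and \eqref{diss} holds for almost all $t\ge0$. The stated estimates follow by integration. For the linear loop, \eqref{diss} holds without restriction on the state, so that loop is UES.
\end{proof}

\begin{remark}\label{rem1}
If $\Xi_a^\theta$ depends only on $i(a)$, and $\hat\Delta^\theta_{ab}$ only on $i(a)$ and $i(b)$, then \eqref{L1}--\eqref{L4} are the LMIs of \cite[Theorem~1]{WY} with $\gamma$ and $s$ rescaled. The nonstrict inclusion used there becomes strict when $\hat H$ is shrunk slightly. Thus a solution of those LMIs for $(\gamma,s)$ certifies the unweighted gain $\mu^{N_0/2}\gamma$ from rest for $\|w\|_2\le\mu^{-N_0/2}s$. In the converse results below, $\mu$ can be taken arbitrarily close to one, so this loss disappears.
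\end{remark}

\subsection{From Arbitrary Controllers to Finite LMIs}

We call $(\gamma,s)$ \emph{feasible} if \eqref{L1}--\eqref{L4} have a solution at some level.

A \emph{certificate} for $(\gamma,s)$ consists of a scheduled controller and scheduled matrices $P>0$, diagonal $U>0$, and $H$, with the following properties. The inverses $P^{-1}$ and $U^{-1}$ are bounded, $P$ is uniformly Lipschitz on the intervals of constancy of $\sigma$, and for some $\varepsilon>0$
\begin{equation}\label{cert}
\Psi(0,\gamma^2)\le-\varepsilon I,\qquad
\ell_m^THP^{-1}H^T\ell_m\le\bar u_m^2/s^2-\varepsilon,\qquad
J^TP^+J\le P^- .
\end{equation}
The first two conditions are required almost everywhere and the third at switches.

We also need versions that ignore saturation. A \emph{reduced certificate} omits $U$, $H$, the middle condition in \eqref{cert}, and the second block row and column of $\Psi$. The \emph{reduced LMIs} omit the second block row and column of ${\bf F}$ and replace \eqref{L2} by ${\bf X}_a^\theta>0$.

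The next lemma shows that higher order, other clocks and unlimited memory certify nothing beyond the hierarchy. It is a continuous-time counterpart of the finite-path reduction in \cite{LD1,LD2}. The proof averages copies of the certificate started at different past times.

\begin{lemma}\label{finite}
Suppose a certificate for $(\gamma,s)$ exists. For every $\mu>1$ close enough to one, \eqref{L1}--\eqref{L4} are solvable whenever $h$ is small enough and $Lh$ is large enough. One can arrange that $R_i^0=E^TP(0)^{-1}E$ and that $S_i^0$ is as close as desired to $E^TP(0)E$, where $\sigma(0)=i$. The same holds for reduced certificates and the reduced LMIs.
\end{lemma}

\begin{proof}
\emph{Step 1: change of variables.} Append $n$ uncoupled controller states with $\dot\chi=-\chi$ and $\chi^+=\chi^-$. Pad $H$ with zeros, and replace $Y=P^{-1}$ by
\[
\begin{bmatrix}Y&\delta E\\ \delta E^T&I\end{bmatrix}.
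\]
For $\delta=0$ this only adds the diagonal block $-2I$ to $\Psi$. The perturbations of $P$ and $\dot P$ are $O(\delta)$, so the first condition in \eqref{cert} persists, with a smaller margin, for a fixed small $\delta>0$. The second is unchanged. The third is equivalent to $JY^-J^T\le Y^+$, and it persists because $JE=E$. The block $R$ is unchanged, and $S$ changes by $O(\delta)$.

Now $M$ contains the block $\delta I$, so $Z^TZ\ge cI$. By \eqref{cong}, we obtain uniformly bounded functions $\Xi_\sigma(t)$ and $\hat\Delta$, with $(R,S)$ scheduled and uniformly Lipschitz between switches. They satisfy
\[
{\bf F}_\sigma(\Xi,\dot R,\dot S;0,\gamma^2)\le-cI,\qquad {\bf G}_m(\Xi;s^2)\ge cI,\qquad {\bf J}(\Xi^-,\Xi^+,\hat\Delta;1)\ge0 .
\]

\emph{Step 2: choice of $\mu$.} Fix $\mu>1$ so close to one that the first two inequalities keep a uniform margin with parameters $(\lambda_0,\gamma^2/\kappa)$ and $\kappa s^2$. The matrix ${\bf J}(\,\cdot\,;\mu)$ is the congruence of ${\bf J}(\,\cdot\,;1)$ by $\diag(\mu^{1/4}I,\mu^{-1/4}I)$, plus
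\[
\diag\big((\mu-\mu^{1/2}){\bf X}^-,\,(1-\mu^{-1/2}){\bf X}^+\big).
\]
Hence it too has a uniform positive margin. None of these margins depends on $h$ or $L$.

\emph{Step 3: averaging.} Let $v$ be an admissible word of length $q$, and consider $\Xi_{\sigma_v}$ on the last cell $[(q-1)h,qh)$. Let $\bar\Xi_v$ be its mean over that cell. Let $T_v^0$ be the value of $(R,S)$ at the left end, and let $T_v^1$ be the left limit of $(R,S)$ at the right end. For a node $a$, set
\[
(R_a^0,S_a^0)=\frac1{L-1}\sum_{l=2}^{L}T^0_{a[l]},\qquad
(R_a^1,S_a^1)=\frac1{L-1}\sum_{l=1}^{L-1}T^1_{a[l]} .
\]
Take the remaining entries of both $\Xi_a^0$ and $\Xi_a^1$ from $\tilde\Xi_a=\frac1{L-1}\sum_{l=1}^{L-1}\bar\Xi_{a[l]}$.

All the words $a[l]$ end in the mode $i(a)$, and ${\bf F}_{i(a)}$ and ${\bf G}_m$ are affine. Their inequalities therefore hold, with the margins of Step~2, at $\tilde\Xi_a$ and the averaged derivative
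\[
T_a'=\frac1{(L-1)h}\sum_{l=1}^{L-1}\big(T^1_{a[l]}-T^0_{a[l]}\big).
\]
Boundedness and the Lipschitz property give $\Xi_a^\theta-\tilde\Xi_a=O(h+1/L)$. Moreover,
\[
\frac{(R_a^1,S_a^1)-(R_a^0,S_a^0)}{h}-T_a'=\frac{T^0_{a[1]}-T^0_{a[L]}}{(L-1)h}=O\Big(\frac1{Lh}\Big).
\]
The constants do not depend on $a$, $h$ or $L$. Thus \eqref{L1} and \eqref{L2} hold for small $h$ and large $Lh$.

Finally, consider an edge $a\to b=(aj)[L]$. Then $b[l+1]=a[l]j$ for $1\le l\le L-1$. On a clock edge, continuity gives $T^0_{a[l]j}=T^1_{a[l]}$, which proves \eqref{L3}. On a switching edge, $T^1_{a[l]}$ and $T^0_{a[l]j}$ are the values just before and just after the last switch of $\sigma_{a[l]j}$, because $(R,S)$ depends only on the past. Let $\hat\Delta_{ab}^0=\hat\Delta_{ab}^1$ be the mean over $l$ of $\hat\Delta$ at these switches. Averaging gives \eqref{L4} for $\theta=1$ with the margin of Step~2. The case $\theta=0$ differs by $O(h+1/L)$, so it holds as well.

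For a one-letter node $i$, every $T^0_{i[l]}$ is the initial value of $(R,S)$. In the reduced case the same proof applies to the corresponding principal submatrices.
\end{proof}

The following lemma builds a certificate from input--output bounds. It uses a forward Riccati equation, as in time-varying ${\cal H}_\infty$ theory \cite{KNP}.

\begin{lemma}\label{io}
Consider a scheduled controller whose linear loop is UES, and a constant matrix $E_0$. Suppose that the linear loop with $\xi(0)=E_0\eta$ satisfies $\|z\|_2^2\le\gamma_0^2(|\eta|^2+\|w\|_2^2)$ for all $\eta$, $w$ and $\sigma\in\Sigma$. Let $\gamma>\gamma_0$.
\begin{enumerate}
\item[(i)] There is a reduced certificate for $\gamma$.
\item[(ii)] Suppose also that $D_{k1}=0$ and that, in the same loop,
\begin{equation}\label{peak}
|u_m(t)|^2\le(\bar u_m/s_0)^2(|\eta|^2+\|w\|_2^2)\qquad\text{for all }m,t .
\end{equation}
If $\gamma_0^2/\gamma^2+s^2/s_0^2<1$, then $(\gamma,s)$ is feasible with $R_i^0\ge E^TE_0E_0^TE$. If $E_0=2E$, one can also have $S_i^0\le I$.
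\end{enumerate}
\end{lemma}

\begin{proof}
For $0<\delta\le1$, add auxiliary inputs to the linear loop:
\[
\dot\xi={\cal A}\xi+{\cal B}_2w+\delta d,\qquad \xi(0)=E_0\eta+\delta d_0,\qquad \xi^+=J\xi^-+\delta d_l\ \text{ at the $l$th switch}.
\]
Let $\omega=(\eta,w,d,d_0,d_1,\dots)$, and let $\|\omega\|^2$ be its total energy. Since the loop is UES,
\[
|\xi(t)|\le c\|\omega\|,\qquad \|z\|_2\le(\gamma_0+c\delta)\|\omega\|,
\]
with $c$ independent of $\delta$. Take $\delta$ so small that $\beta=1-(\gamma_0+c\delta)^2/\gamma^2>0$.

Testing with short pulses at Lebesgue points shows that $\|{\cal D}_2\|\le\gamma_0$ almost everywhere. Put ${\cal B}=[\,{\cal B}_2\ \ \delta I\,]$, ${\cal D}=[\,{\cal D}_2\ \ 0\,]$ and $\Theta=I-\gamma^{-2}{\cal D}^T{\cal D}\ge\beta I$. Solve
\begin{gather*}
\dot Y=\He\{{\cal A}Y\}+\gamma^{-2}Y{\cal C}_2^T{\cal C}_2Y+({\cal B}+\gamma^{-2}Y{\cal C}_2^T{\cal D})\Theta^{-1}({\cal B}+\gamma^{-2}Y{\cal C}_2^T{\cal D})^T,\\
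Y(0)=E_0E_0^T+\delta^2I,\qquad Y^+=JY^-J^T+\delta^2I .
\end{gather*}
We have $\dot Y\ge\He\{{\cal A}Y\}+\delta^2I$, and $Y\ge\delta^2I$ initially and after each switch. As ${\cal A}$ is bounded, variation of constants gives $Y\ge c'\delta^2I$ as long as $Y$ exists.

Let $P=Y^{-1}$, $v=(w,d)$ and $\Gamma=\Theta^{-1}({\cal B}^TP+\gamma^{-2}{\cal D}^T{\cal C}_2)$. Completing the square gives
\begin{equation}\label{square}
\frac{d}{dt}\,\xi^TP\xi=|v|^2-\gamma^{-2}|z|^2-(v-\Gamma\xi)^T\Theta(v-\Gamma\xi).
\end{equation}
Fix a time $t$ at which $Y$ exists, and a vector $\zeta$. Construct a trajectory backwards from $\xi(t)=\zeta$ as follows. Between switches take $v=\Gamma\xi$. At a switch take $\xi^-=Y^-J^TP^+\xi^+$ and $d_l=\delta P^+\xi^+$. At time zero take $\eta=E_0^TP(0)\xi(0)$ and $d_0=\delta P(0)\xi(0)$.

These choices satisfy the jump and initial equations. The quantity $\xi^TP\xi$ starts at $|\eta|^2+|d_0|^2$ and increases by $|d_l|^2$ at the $l$th switch. With all inputs zero after $t$, \eqref{square} yields
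\begin{equation}\label{reach}
\zeta^TP(t)\zeta=\|\omega\|^2-\gamma^{-2}\int_0^t|z|^2\ \ge\ \beta\|\omega\|^2\ \ge\ \beta|\zeta|^2/c^2 .
\end{equation}
So $Y$ is uniformly bounded and exists for all time. It follows that $P$ is scheduled and uniformly Lipschitz between switches, and $J^TP^+J\le P^-$.

The $d$-component of $\Gamma\xi$ is $\delta P\xi$. Hence for $d=0$ the last quadratic form in \eqref{square} is at least $c'(|\xi|^2+|w|^2)$, where $c'$ depends on $\delta$. A Schur complement proves (i).

For (ii), set $B_{k2}=0$ and $D_{k2}=0$, which leaves the linear loop unchanged. Take $H={\cal C}_0$ and $U=\varepsilon I$. Since ${\cal D}_0=0$, the second block row of $\Psi$ has diagonal entry $-2I/\varepsilon$, and its other entries are bounded independently of $\varepsilon$. Thus $\Psi(0,\gamma^2)$ is uniformly negative definite for small $\varepsilon$.

Along the trajectory constructed above, \eqref{peak} gives $|\ell_m^TH\zeta|\le(\bar u_m/s_0+c\delta)\|\omega\|$. By \eqref{reach},
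\[
\ell_m^THP^{-1}H^T\ell_m\le\frac{(\bar u_m/s_0+c\delta)^2}{\beta}.
\]
As $\delta\to0$, the right side tends to $\bar u_m^2/\big(s_0^2(1-\gamma_0^2/\gamma^2)\big)<\bar u_m^2/s^2$. Choosing first $\delta$ and then $\varepsilon$ small gives a certificate. Lemma~\ref{finite} and the value of $Y(0)$ complete the proof.
\end{proof}

A UES loop always has a finite $\gamma_0$. So when $D_{k1}=0$ and \eqref{peak} holds, part (ii) applies to every $s<s_0$ once $\gamma$ is large enough.

The last lemma replaces a nonlinear stabilizer by linear gains. Forming a quadratic Lyapunov function from finitely many nonlinear trajectories is an idea used for discrete-time state feedback in \cite{ADG}. A separation principle under arbitrary switching is given in \cite{BMM}.

\begin{lemma}\label{gains}
If the plant is locally stabilizable, there are scheduled gains $K_c$ and $K_o$ such that $\dot x=(A+B_2K_c)x$ and $\dot e=(A-K_oC_2)e$ are UES.
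\end{lemma}

\begin{proof}
Let the closed ball of radius $r$ lie in the ball of the definition.

\emph{State feedback.} Use the closed-loop states and saturated inputs from $r\ell_1,\dots,r\ell_n$, divided by $r$, as the columns of $X_\sigma(t)$ and $G_\sigma(t)$. By uniqueness these depend only on the past of $\sigma$. They satisfy $\dot X=AX+B_2G$ and $X(0)=I$, with $G$ bounded and $X(t)\to0$ uniformly.

Choose $\delta>0$ with $XX^T\ge I/2$ on $[0,2\delta]$, and a multiple $T\ge2\delta$ of $\delta$ with $XX^T\le I/4$ on $[T,\infty)$, for all $\sigma$. Let $\varphi$ rise linearly from $0$ to $1$ on $[0,\delta]$, equal $1$ on $[\delta,T]$, fall linearly to $0$ on $[T,T+\delta]$, and vanish elsewhere.

Extend $\sigma$ to negative times by $\sigma(0)$. For $l\in\mathbb Z$, let $X_l(t)$ and $G_l(t)$ be the matrices for the signal $\sigma(l\delta+\cdot)$, evaluated at $t-l\delta\ge0$. Put
\[
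Q=\sum_l\varphi(t-l\delta)X_lX_l^T,\qquad
K_c=\Big(\sum_l\varphi(t-l\delta)G_lX_l^T\Big)Q^{-1}.
\]
The sums have a bounded number of nonzero terms, and the term with $t-l\delta\in[\delta,2\delta)$ gives $Q\ge I/2$. So $Q$ and $K_c$ are scheduled. At almost every $t$, exactly one weight is rising and one is falling, and hence
\[
\dot Q-\He\{(A+B_2K_c)Q\}=\sum_l\dot\varphi(t-l\delta)X_lX_l^T\ge\frac1{4\delta}I .
\]
The Lyapunov function $x^TQ^{-1}x$ proves the first claim.

\emph{Observer.} Now choose $T$ so that all closed-loop solutions from the ball satisfy $|x(T)|\le r/8$. Suppose $|x_0|=r$ and $C_2\Phi_\sigma(t,0)x_0=0$ on $[0,T)$. By uniqueness, the closed-loop solutions from $x_0$ and from $0$ differ by $\Phi_\sigma(t,0)x_0$ on that interval. Thus $|\Phi_\sigma(T,0)x_0|\le|x_0|/4$.

It follows that there is $c$ such that every solution of $\dot x=Ax$ satisfies
\[
|x(T)|\le\tfrac12|x(0)|+c\,\|C_2x\|_{{\cal L}_2[0,T]} .
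\]
Otherwise there is a sequence of signals and unit initial states with $|x(T)|\ge1/2$ and output energy tending to zero. The number of switches in $[0,T]$ is bounded. Along a subsequence, the mode sequence is therefore fixed, and the switching times and initial states converge. The limit signal, with collapsed intervals removed and held constant after $T$, satisfies \eqref{adt}. The limit solution has zero output on $[0,T)$ and $|x(T)|\ge1/2$, a contradiction.

Applying this estimate on successive intervals, with variation of constants, shows that every solution of $\dot x=Ax+d$ satisfies
\begin{equation}\label{detect}
|x(t)|^2\le c\Big(|x(0)|^2+\int_0^t(|C_2x|^2+|d|^2)\Big).
\end{equation}
Let $\dot\Pi=-\He\{\Pi(A+\Pi/2)\}+C_2^TC_2$ with $\Pi(0)=I$. The solution stays positive definite. It is uniformly bounded because $\frac d{dt}\tr\Pi\le c+c\tr\Pi-(\tr\Pi)^2/n$.

For $d=\Pi x$, the bracket in \eqref{detect} equals $x(t)^T\Pi(t)x(t)$, and $x(t)$ can be prescribed freely. Hence $\Pi\ge I/c$, and $K_o=\Pi^{-1}C_2^T$ is scheduled. Along $\dot e=(A-K_oC_2)e$ we have $\frac d{dt}e^T\Pi e=-|\Pi e|^2-|C_2e|^2$, which proves the second claim.
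\end{proof}

\subsection{Necessity of the Synthesis Condition}

\begin{theorem}\label{thm2}
Some pair $(\gamma,s)$ is feasible if and only if the plant \eqref{plant} is locally stabilizable. In that case the following hold.
\begin{enumerate}
\item[(a)] The region ${\cal N}$ is the union of the sets
\[
{\cal E}=\{x:\ x^T(R_i^0)^{-1}x\le s^2\text{ for all }i\in{\bf I}[1,N_p]\},
\]
taken over all $\gamma$, $s$, levels and solutions of \eqref{L1}--\eqref{L4}.
\item[(b)] $\gamma_*=\inf\{\gamma:\ (\gamma,s)\text{ is feasible for some }s>0\}$.
\item[(c)] Suppose a controller in $\mathfrak K$ with $D_{k1}=0$ gives $|u_m(t)|\le\bar u_m$ and $\|z\|_2\le\gamma_0\|w\|_2$ for $\xi(0)=0$ and all $m$, $t$, $w\in{\cal W}_{s_0}$ and $\sigma\in\Sigma$. Then $(\gamma,s)$ is feasible whenever $\gamma_0^2/\gamma^2+s^2/s_0^2<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
If the LMIs hold, the controller of Theorem~\ref{thm1} with $x_k(0)=0$ shows that the plant is locally stabilizable. Conversely, take $K_c$ and $K_o$ from Lemma~\ref{gains}, and use the observer
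\begin{equation}\label{obs}
\dot{\hat x}=A\hat x+B_2u+K_o(y-C_2\hat x)
\end{equation}
with $u=K_c\hat x$. The linear loop is a UES cascade, so \eqref{peak} holds with $E_0=0$ and some $s_0>0$. Lemma~\ref{io}(ii) gives a feasible pair.

(a) Let $x_0\in{\cal E}$, and start the controller of Theorem~\ref{thm1} at $x_k(0)=x_0$. Then $V_i(\xi(0))\le s^2$ for all $i$. The input $\sat(u)$ shows that $x_0\in{\cal N}$.

Conversely, let $x_0\in{\cal N}$, with input $u_\sigma$ and trajectory $x_\sigma$. For $\vartheta\in[1/2,1)$, the input $\vartheta u_\sigma$ produces from $x_0$ the trajectory
\[
x^r(t)=\vartheta x_\sigma(t)+(1-\vartheta)\Phi_\sigma(t,0)x_0 .
\]
Choose $T$ large and then $\vartheta$ close to one. This makes $x^r(T)$ uniformly so small that the feedback $u=K_cx$, applied from $x^r(T)$ at time $T$, keeps $|u_m|\le\bar u_m/2$ thereafter.

Combine \eqref{obs} with a scalar controller state $\alpha$, and set
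\[
\begin{cases}\dot\alpha=0,\quad u=K_c\hat x+(\vartheta u_\sigma-K_cx^r)\alpha,&t<T,\\ \dot\alpha=-\alpha,\quad u=K_c\hat x,&t\ge T.\end{cases}
\]
This is a scheduled controller with $D_{k1}=0$ and a UES linear loop. Let $E_0$ be the column $(x_0,x_0,1)/s$. For $w=0$, we have $x=\hat x=x^r\eta/s$ and $u=\vartheta u_\sigma\eta/s$ before time $T$. By the choice of $T$ and superposition, at all times
\[
|u_m|\le\vartheta\bar u_m|\eta|/s+c\|w\|_2\le\big(\vartheta^2\bar u_m^2/s^2+c^2\big)^{1/2}\big(|\eta|^2+\|w\|_2^2\big)^{1/2},
\]
where $c$ does not depend on $s$. Since $\vartheta<1$, for small $s$ this gives \eqref{peak} with some $s_0>s$. Lemma~\ref{io}(ii) yields a solution with $R_i^0\ge x_0x_0^T/s^2$ for all $i$. Hence $x_0\in{\cal E}$.

(b) By Theorem~\ref{thm1}, every feasible $\gamma$ is at least $\gamma_*$. Let $\gamma>\gamma_*$, and take a controller in $\mathfrak K$ with gain $\gamma_0<\gamma$ on some ${\cal W}_{s_0}$.

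A compactly supported disturbance of small enough amplitude causes no saturation. By scaling and density, the linear loop therefore has gain at most $\gamma_0$. Next, hold the mode at $i$ and apply $w=s_0v/\sqrt\varepsilon$ on $[0,\varepsilon]$, with $|v|=1$. On this interval $x=O(\sqrt\varepsilon)$ and $\sat(u)$ is bounded, so $\int_0^\varepsilon|z|^2\to s_0^2|D_{11,i}v|^2$ as $\varepsilon\to0$. Hence $\|D_{11,i}\|\le\gamma_0$.

Lemmas~\ref{io}(i) and~\ref{finite} give a solution of the reduced LMIs with $\gamma^2/\kappa>\gamma_0^2$. We modify each tuple $\Xi_a^\theta$ without changing $R$ and $S$, so that \eqref{L3} and \eqref{L4} are preserved. Label the blocks of the reduced ${\bf F}$ by $1,2,w,z$, where $1$ and $2$ are the two halves of its first block.

The principal submatrix on $(1,w,z)$ has the form
\[
Q_1+\He\left\{\begin{bmatrix}B_2\\ 0\\ D_{12}\end{bmatrix}[\,\hat C\ \ \hat D_1D_{21}\ \ 0\,]\right\},
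\]
where $Q_1$ is its value at $\hat C=0$, $\hat D_1=0$. Thus $Q_1$ is negative definite on $\ker[\,B_2^T\ \ 0\ \ D_{12}^T\,]$. It is also negative definite on $\ker[\,I\ \ 0\ \ 0\,]$, because $\|D_{11}\|^2<\gamma^2/\kappa$. By Lemma~\ref{proj}, a new $\hat C$ makes this submatrix negative definite with $\hat D_1=0$.

Likewise, the principal submatrix on $(2,w,z)$ has the form
\[
Q_2+\He\left\{\begin{bmatrix}\hat B_1\\ 0\\ D_{12}\hat D_1\end{bmatrix}[\,C_2\ \ D_{21}\ \ 0\,]\right\},
\]
and a new $\hat B_1$ makes it negative definite with $\hat D_1=0$. The Schur complement of the $(w,z)$ block now has negative definite diagonal blocks, and $\hat A$ can be chosen to cancel its off-diagonal block. So the reduced LMIs hold with $\hat D_1=0$.

Finally, set $\hat B_2=0$, $\hat D_2=0$, $\hat H={\bf C}_0$ and $U=\varepsilon I$. The omitted row of ${\bf F}$ has diagonal block $-2\varepsilon I$ and other blocks $O(\varepsilon)$, so \eqref{L1} holds for small $\varepsilon$. Since ${\bf X}>0$ and there are finitely many tuples, \eqref{L2} holds for small $s$.

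(c) On ${\cal W}_{s_0}$ the saturated loop coincides with the linear loop. By scaling, Lemma~\ref{io}(ii) applies with $E_0=0$.
\end{proof}

\subsection{Semi-global Synthesis}

If $S_i^0\le I$ for all $i$, the guarantee of Theorem~\ref{thm1} covers $x_k(0)=0$ and all $x(0),w$ with $|x(0)|^2+\|w\|_2^2\le s^2$. The next theorem determines when $s$ can be arbitrarily large. It extends the criterion of \cite{LS,SSY} to ADT switching, and its proof uses nested low gains in the spirit of \cite{LS}.

\begin{theorem}\label{thm3}
Let the plant \eqref{plant} be locally stabilizable. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $s>0$, \eqref{L1}--\eqref{L4} have a solution with $S_i^0\le I$ for all $i$, for some $\gamma$ and some level.
\item[(ii)] ${\cal N}=\mathbb R^n$.
\item[(iii)] Property (P) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm1} with $x_k(0)=0$ shows that (i) implies (ii).

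Suppose (P) fails. Then $q^*\Phi_\sigma(T,0)=\rho q^*$ for some $T$-periodic $\sigma\in\Sigma$, a nonzero $q\in\mathbb C^n$ and $|\rho|>1$. For $w=0$ and every saturated input,
\[
|q^*x((l+1)T)|\ge|\rho|\,|q^*x(lT)|-c .
\]
The state therefore diverges when $|q^*x(0)|>c/(|\rho|-1)$. So (ii) implies (iii).

Assume (iii), and use the block structure of Lemma~\ref{tri}. Let $\Lambda=\diag(\varepsilon_1I,\dots,\varepsilon_qI)$ in that basis, with all $\varepsilon_l>0$, and consider
\begin{equation}\label{low}
\dot\zeta=(A-\Lambda)\zeta+d,\qquad\zeta(0)=0 .
\end{equation}
The $l$th diagonal block has a transition matrix bounded by $ce^{-\varepsilon_l(t-r)}$, so \eqref{low} is a UES cascade. The input of that block is $f_l=d_l+\sum_{j>l}A^{lj}\zeta_j$, where $A^{lj}$ are the blocks of $A$. The Young and Cauchy--Schwarz inequalities give
\[
\|\zeta_l\|_2\le\frac c{\varepsilon_l}\|f_l\|_2,\qquad
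\varepsilon_l|\zeta_l(t)|\le c\sqrt{\varepsilon_l}\,\|f_l\|_2 .
\]
Thus $\|f_l\|_2\le c_l\|d\|_2$, where $c_l$ does not depend on $\varepsilon_1,\dots,\varepsilon_l$. Given $\varepsilon>0$, choose $\varepsilon_q,\dots,\varepsilon_1$ in this order so that $|\Lambda\zeta(t)|\le\varepsilon\|d\|_2$ for all $t$.

Form a controller from \eqref{obs} and \eqref{low}, with
\[
d=K_o(y-C_2\hat x),\qquad u=K_c(\hat x-\zeta).
\]
In the linear loop, $e=x-\hat x$ and $v=\hat x-\zeta$ satisfy
\[
\dot e=(A-K_oC_2)e+(B_1-K_oD_{21})w,\qquad \dot v=(A+B_2K_c)v+\Lambda\zeta,
\]
and $d=K_o(C_2e+D_{21}w)$. The loop is therefore a UES cascade in $(e,\zeta,v)$.

Take $E_0=2E$, so that $\hat x(0)=\zeta(0)=0$. Then $\|d\|_2\le c(|\eta|+\|w\|_2)$, and
\[
|u(t)|\le c\sup_{r\le t}|\Lambda\zeta(r)|\le c'\varepsilon(|\eta|+\|w\|_2),
\]
with constants independent of $\Lambda$. Since $\varepsilon$ is arbitrary, \eqref{peak} can be achieved with any $s_0$. Lemma~\ref{io}(ii) gives (i).
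\end{proof}

\section{Illustrating Examples}\label{sec4}

Both examples can be verified by hand. In each, $y=z=x$ and all saturation limits equal one.

\begin{example}\label{ex1}
This example shows that the disturbance level in \cite[Theorem~1]{WY} must in general be reduced, as it is in Remark~\ref{rem1}. Take the scalar modes
\[
\dot x=-x+2w\quad(i=1),\qquad \dot x=x+\sat(u)\quad(i=2).
\]
Use $\dot x_k=A_ix_k+B_{2,i}u+k(y-x_k)$ and $\Delta=1$, with $u=0$ in mode~1 and $u=-2x_k$ in mode~2. Put $e=x-x_k$ and
\[
V_1=x^2/5+20e^2,\qquad V_2=5x^2+20e^2 .
\]
Then $V_j\le25V_i$ for all $i,j$. In mode~2, $u^2=4(x-e)^2\le4(\frac15+\frac1{20})V_2=V_2$. For $p=0$,
\begin{align*}
\dot V_1+V_1-w^2&=-\tfrac15x^2+\tfrac45xw-w^2+80ew-20(1+2k)e^2,\\
\dot V_2+V_2-w^2&=-5x^2-w^2+20xe-20(2k-3)e^2 .
\end{align*}
Both forms are negative definite for large $k$. Take $H={\cal C}_0$, then $\gamma$ large, then $U$ small. By \eqref{cong}, the LMIs of \cite{WY} hold with $s=\lambda_0=1$ and $\mu=25$.

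Now start at rest in mode~1, apply $w=1$ on $[0,1]$ and zero afterwards, and switch once, at $t=1$. This signal is admissible for every $\tau_a$, and $w\in{\cal W}_1$. But $x(1)=2(1-\exp(-1))>1$, and $\dot x\ge x-1$ afterwards. The state diverges under every controller, and $\int_0^\infty\exp(-\lambda_0t)z^2\,dt=\infty$.
\end{example}

\begin{example}\label{ex2}
This example shows that the improvement over \cite{WY} can be unbounded. Let $N_0=1$, $\tau_a=3$ and $\dot x=A_ix+w+\sat(u)$ in $\mathbb R^2$, with
\[
A_1=\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\qquad A_2=A_1^T,\qquad A_3=0 .
\]
The feedback $u=-(A_i+I)y$ shows local stabilizability. For $t\ge3$ and $i=1,2$, we have $\|e^{A_it}\|\le(1+4t)e^{-t}<1$, while $e^{A_3t}=I$. So (P) holds. By Theorem~\ref{thm3}, the hierarchy certifies every ball of initial states together with every disturbance energy.

Suppose instead that the LMIs of \cite{WY} hold for some $\gamma,s,\lambda_0,\mu$ with $\ln(\mu)/\lambda_0\le3$. Suppose that their stability region, projected onto the plant state, contains the ball of radius $\rho$. Then $s^2R_i\ge\rho^2I$.

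Let $\hat H_{R,i}$ be the first two columns of $\hat H_i$. The inclusion LMIs give $\|\hat H_{R,i}R_i^{-1/2}\|\le\sqrt2/s$. Evaluating ${\bf F}_i<0$ on the vectors $((v,0),-v,0,0)$ gives $\He\{A_iR_i+\hat H_{R,i}\}+\lambda_0R_i<0$. Hence
\[
\He\{A_iR_i\}\le(\delta-\lambda_0)R_i,\qquad\delta=2\sqrt2/\rho .
\]
Mode~3 forces $\lambda_0\le\delta$, so $\mu\le e^{3\delta}$. The reset LMI gives $R_j^{-1}\le\mu R_i^{-1}$. Following $x^TR_i^{-1}x$ through one time unit of each of modes 2 and~1, we find that $e^{A_1}e^{A_2}$ has spectral radius at most $\mu e^\delta\le e^{4\delta}$. This spectral radius is $(9+4\sqrt5)e^{-2}>2.42$. Therefore $\rho<13$, whatever parameters are chosen in \cite{WY}.
\end{example}

\begin{remark}
The converse results have the following limits. They give no a priori bound on the level, so infeasibility at one level is inconclusive, and the number of nodes can grow exponentially with the memory $Lh$. In Theorem~\ref{thm2}(a), the solution depends on the point to be covered, and the controller is initialized at that point. The gain is shown to be optimal only within $\mathfrak K$ and only for small $s$. For a prescribed $s$, the comparisons proved are Lemma~\ref{finite} and Theorem~\ref{thm2}(c).
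\end{remark}

\section{Conclusions}\label{sec5}

A hierarchy of finite LMI systems has been developed for output-feedback control of saturated switched linear plants with measured mode and known ADT constants. A clock and a finite record of past modes turn the sufficient condition of \cite{WY} into a necessary and sufficient one for uniform local stabilizability, without increasing the order of the dynamic controller. For locally stabilizable plants, the hierarchy recovers the causal null controllable region and the optimal small-signal gain in $\mathfrak K$, and it gives semi-global designs exactly under property (P). The optimal gain at a prescribed disturbance energy, over all nonlinear controllers, is not determined here.

\end{document}
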